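\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Price of Locality-Based Fairness for One-Time Interventions in Financial Networks with Bankruptcy Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Message-passing policies for the control of financial networks treat banks with isomorphic $K$-hop neighborhoods equally. We determine the worst-case cost of this constraint for a single capital injection made ahead of a stress scenario. The clearing model has a recovery rate $\beta<1$, no fire sales and no budget cap. The loss is the sum of all unpaid liabilities plus $c$ times the injected capital.

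For $c\geq3$ and $K\geq1$, the worst-case ratio between the losses of the best fair allocation and the best allocation is of order $c/\min\{K,\ln c\}$. For fixed $\beta$ and $c\to\infty$, it is asymptotic to $c/K$ if $1\ll K\ll\ln c$, and to $c/(\e\ln c)$ if $K\gg\ln c$. Hence, the benefit of depth saturates after order $\ln c$ layers, at a level that asymptotically does not depend on the recovery rate. The upper bounds are attained by message-passing policies whose widths, parameters and action sets are fitted to the network.

At every finite depth, the lower bound persists, up to an absolute constant, for stochastic policies with independent random node labels and a fully informed budget decision.
\end{abstract}

\tableofcontents

\section{Introduction}

Interbank markets, payment systems and supply chains are networks in which the failure of one participant can cause the failure of many others. An authority that supports some participants has to justify its choice to the rest. This favors rules that depend only on the surroundings of an institution and treat similar institutions alike. However, a default cascade may be cheapest to stop by concentrating support on a few institutions that look no different from their peers.

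Detering, Grell and Meyer-Brandis \cite{DGM} propose a global--local policy architecture with such a constraint built in. A global head selects a budget, and a shared local head divides it using a $K$-layer message-passing neural network (MPNN). They prove convergence guarantees for projected REINFORCE in terms of stationarity, which do not compare the resulting policy with the optimal intervention. The cost of the constraint is studied numerically. Deeper encoders bring no consistent gain, and a ten-bank example with a binding budget cap shows that equal treatment can lead to collapse. This leaves open what the best possible guarantee for such policies is, and how it depends on $K$.

In the clearing model of Eisenberg and Noe \cite{EN}, optimal injections solve a linear program. Solutions of linear programs can be averaged over the classes of color refinement \cite{GKMS} and approximated by MPNNs \cite{ChenLP}, so fairness is free at unlimited depth. With the bankruptcy costs of Rogers and Veraart \cite{RV}, convexity is lost and several bailout problems are NP-hard \cite{EW}. MPNNs are known to fail on some mixed-integer programs, where random node features offer a remedy \cite{ChenMILP}. Papachristou and Kleinberg \cite{PK} study a price of fairness for bailouts under Gini-type constraints. They show that it is unbounded for discrete bailouts and give instance-dependent bounds for fractional ones. Depth--approximation tradeoffs are classical for covering and packing problems \cite{KMW}, where they depend on the size or the degrees of the graph. To our knowledge, no such tradeoff was known for interventions under bankruptcy costs.

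In this work, we determine the tradeoff for the one-decision version of the problem in \cite{DGM}, with one stress scenario and without fire sales, default penalty or budget cap. It is governed by a single number $c$, the net cost of a unit of capital divided by the probability of stress. Our main contributions, for recovery rates $\beta<1$ and $c\geq3$, are the following:
\begin{itemize}
\item We show that the worst-case ratio $\Gamma_K$ between the best fair loss and the optimal loss satisfies
\[
\frac{c}{1+\min\{K,\e\ln c\}}\leq\Gamma_K\leq 2+\frac{2c}{K}+\frac{2c}{\ln c}.
\]
The rule that ignores the network and covers each bank's own deficit has ratio $c$. Thus, no encoder and no training algorithm can improve the guarantee of a deterministic fair policy over this rule by more than a factor $1+\e\ln c$.
\item We prove that, for fixed $\beta$ and $c\to\infty$, the lower bound is asymptotically exact when $1\ll K\ll\ln c$ and when $K\gg\ln c$.
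\item We extend the lower bound, up to a factor $14$, to stochastic policies of any finite depth with random node labels.
\end{itemize}
The upper bounds concern policies fitted to a given network, with no restriction on width or action sets.

Section~\ref{sec:model} formulates the intervention problem, and Section~\ref{sec:policies} the fairness constraint. Section~\ref{sec:results} states the bounds. Section~\ref{sec:networks} describes the worst-case networks and the scope of the results. All proofs are given in the appendix.

\section{Intervention Problem on Financial Networks}\label{sec:model}

We consider banks $i\in[n]=\{1,\ldots,n\}$, where bank $i$ owes $L_{ij}\geq0$ to bank $j$. Its total liabilities, including those to the outside sector, are $\bar L_i$. Its balance sheet consists of its risk-free and risky holdings, its outside liabilities, and its total interbank claims and liabilities. These quantities serve as node features, as in the experiments of \cite{DGM}. For vectors, $|v|$ is the $\ell^1$-norm, while inequalities, products, indicators and positive parts $v^+$ are taken componentwise.

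The regulator first chooses an allocation $I\in\R^n_{\geq0}$. With probability $p$, a stress scenario then reduces the value of the external assets of bank $i$, not counting $I_i$, to $\xi_i\geq0$. Otherwise, all banks are solvent. An insolvent bank distributes a fraction $\beta\in[0,1)$ of its assets proportionally among its creditors. Set
\[
d_i:=\bar L_i-\xi_i-\sum_jL_{ji},\qquad A_{ij}:=\frac{L_{ji}}{\bar L_j},\qquad F_i:=(1-\beta)\bar L_i,
\]
with $0/0:=0$. Thus, $d_i$ is the deficit of bank $i$ before contagion, and $|Av|\leq|v|$ for all $v$. The unpaid liabilities $u(I)$ under the greatest clearing vector form the least nonnegative solution of
\begin{equation}\label{eq:clearing}
u=g(d-I+Au),\qquad g_i(x):=(F_i+\beta x)\1\{x>0\}.
\end{equation}
Bank $i$ is solvent if $(d-I+Au)_i\leq0$.

Consider the reward of \cite{DGM} with intervention cost $\kappa>1$ and no default penalty. Apart from the revaluation of the risky asset, which does not depend on $I$, its expectation is $-(\kappa-1)|I|-p|u(I)|$. The regulator therefore minimizes
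\begin{equation}\label{eq:loss}
\ell(I):=c|I|+|u(I)|,\qquad c:=\frac{\kappa-1}{p}.
\end{equation}
Large values of $c$ correspond to rare crises.

In our examples, we specify only the liabilities and the deficits. Bank $i$ then holds $\xi_i$ in the risk-free asset and $d_i^+$ units of a risky asset whose price falls from one to zero under stress. In particular, every bank is solvent when it is supported.

\begin{remark}\label{rem:trivial}
The allocation $I=d^+$ prevents all defaults, while every allocation satisfies $u(I)\geq(d-I)^+$ by Lemma~\ref{lem:comparison} below. Hence, $d^+$ is optimal for $c\leq1$ and within a factor $c$ of optimal for $c\geq1$. The Symmetric Stars example of \cite{DGM} has $c=1/3$, and \eqref{eq:loss} reproduces the losses $1.53$ and $12.47$ reported there. The gap in that example therefore vanishes once the budget cap is lifted.
\end{remark}

\section{Fair Global-Local Policies}\label{sec:policies}

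The $K$-hop neighborhood of a bank is the rooted subnetwork induced by the banks within undirected distance $K$, together with their balance sheets and mutual liabilities. The following definition formalizes the fairness property in \cite[Remark~2]{DGM}.

\begin{definition}[Price of locality-based fairness]
Let $K\in\N_0\cup\{\infty\}$. An allocation is $K$-fair if banks with isomorphic $K$-hop neighborhoods receive the same amount. We set
\[
\Gamma_K(c,\beta):=\sup\frac{\inf\{\ell(I):I\text{ is $K$-fair}\}}{\inf\{\ell(I):I\geq0\}},
\]
where the supremum runs over all finite networks with $d^+\neq0$.
\end{definition}

Under deterministic evaluation, a global--local policy with a $K$-layer allocation encoder produces a $K$-fair allocation, whatever its width, message functions and global head. Lower bounds on $\Gamma_K$ therefore apply to all such policies.

For the upper bounds, we use less information. Let $\mathcal P_0$ partition the banks by their balance sheets. Two banks $i,i'$ lie in the same class of $\mathcal P_{k+1}$ if they lie in the same class of $\mathcal P_k$ and
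\[
\sum_{j\in C}L_{ji}=\sum_{j\in C}L_{ji'}\qquad\text{for all }C\in\mathcal P_k.
\]
We call a vector $k$-measurable if it is constant on the classes of $\mathcal P_k$. By induction, $K$-measurable allocations are $K$-fair.

\begin{proposition}[Representation]\label{prop:representation}
Fix a network, $K\in\N_0$ and a $K$-measurable allocation $I$. For suitable widths, parameters and finite action sets, $I$ is induced by the most likely action of a policy from \cite{DGM} with $\tanh$ activation and sum aggregation. Its encoder consists of one layer that ignores the neighbors, followed by $K$ message-passing layers.
\end{proposition}

Randomization can break ties between similar banks. We cover it with a deliberately generous definition.

\begin{definition}[Randomized $K$-local policy]
Let the banks carry independent labels, uniformly distributed on $[0,1]$. A randomized $K$-local policy chooses $I=Tw$. The weight $w_i\geq0$ is a measurable function, common to all banks, of the isomorphism type of the labeled $K$-hop neighborhood of $i$. The scale $T\geq0$ is an arbitrary random variable, which may depend on the whole network and on all labels.
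\end{definition}

The stochastic policies of \cite{DGM} are a special case, in which each bank uses its label only to sample its own weight, and $T$ is the budget divided by the sum of the weights.

\section{Worst-Case Performance Analysis}\label{sec:results}

\subsection{Depth Dependent Bounds}\label{subsec:depth}

We begin with explicit bounds that are uniform in the recovery rate. We use the conventions $1/\infty=0$ and $1/0=\infty$.

\begin{theorem}[Explicit bounds]\label{theo:explicit}
For all $\beta\in[0,1)$, $c\geq3$ and $K\in\N_0\cup\{\infty\}$,
\[
\frac{c}{1+\min\{K,\e\ln c\}}\leq\Gamma_K(c,\beta)\leq2+\frac{2c}{K}+\frac{2c}{\ln c}.
\]
\end{theorem}

For $K\geq1$, both sides are of order $c/\min\{K,\ln c\}$, and Remark~\ref{rem:trivial} gives $\Gamma_0=c$. The upper bound involves neither the number of banks nor their degrees or exposures. The next theorem shows that both leading constants in the lower bound are correct.

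\begin{theorem}[Sharp constants]\label{theo:sharp}
Fix $\beta\in[0,1)$. As $c\to\infty$, uniformly in $K\in\N\cup\{\infty\}$,
\[
\Gamma_K(c,\beta)\leq(1+o(1))\,c\left(\frac1K+\frac1{\e\ln c}+\frac{4}{(1-\beta)^2\sqrt{K\ln c}}\right).
\]
Consequently, for $K=K(c)$,
\[
\Gamma_K(c,\beta)\sim
\begin{cases}
c/K,&\text{if }K\to\infty\text{ and }K/\ln c\to0,\\[1mm]
c/(\e\ln c),&\text{if }K/\ln c\to\infty\text{ or }K=\infty.
\end{cases}
\]
\end{theorem}

For finite $K$, both upper bounds are attained by $K$-measurable allocations, so Proposition~\ref{prop:representation} applies to them.

\begin{remark}[Interpretation]
Without bankruptcy costs, $\ell$ is convex, and averaging over the automorphisms of the network gives $\Gamma_\infty(c,1)=1$. By Theorem~\ref{theo:explicit}, an arbitrarily small proportional bankruptcy cost raises this value to at least $c/(1+\e\ln c)$. Moreover, the lower bound allows any function of the $K$-hop neighborhood, whereas the upper bound uses only weighted sums over debtors. At unrestricted width, attention or nonlinear edge messages therefore cannot improve the order of the guarantee.
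\end{remark}

The explicit upper bound does not rely on there being only one stress scenario.

\begin{proposition}[Several stress scenarios]\label{prop:scenarios}
Suppose that the risky asset has finitely many stressed prices $\omega$, with probabilities $p_\omega\geq p$ and unpaid liabilities $u^\omega(I)$. If $c=(\kappa-1)/p\geq3$, the upper bound of Theorem~\ref{theo:explicit} holds for the loss $(\kappa-1)|I|+\sum_\omega p_\omega|u^\omega(I)|$.
\end{proposition}

\subsection{Randomized Policies}\label{subsec:random}

On the Symmetric Stars network, stochastic evaluation can perform considerably better than deterministic evaluation \cite{DGM}. Random labels even make all banks distinguishable. Nevertheless, they change the worst case only by a constant factor.

\begin{theorem}[Lower bound for randomized policies]\label{theo:random}
Let $\beta\in[0,1)$, $c\geq3$ and $K\in\N_0$. There is a network with $d^+\neq0$ on which every randomized $K$-local policy satisfies
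\[
\E[\ell(Tw)]\geq\frac1{14}\cdot\frac{c}{1+\min\{K,\e\ln c\}}\cdot\inf_{I\geq0}\ell(I).
\]
\end{theorem}

\section{Worst-Case Financial Networks}\label{sec:networks}

\subsection{Network Construction}

The two terms in the lower bound have different causes. In the first network, a dangerous accumulation of losses cannot be recognized from within $K$ hops.

\begin{example}[Decoy hubs]\label{ex:hubs}
Let $2\leq m\leq N$ be integers. A component consists of a hub and $m$ chains of $K+1$ banks. Each chain bank has a single liability of one, owed to the next bank of its chain or, for the last bank, to the hub. The first bank of a chain has deficit one if the chain is \emph{shocked}, and zero otherwise. All other chain banks have deficit zero. The hub has deficit $-1$ and owes $cN/(1-\beta)$ to the outside sector. The network consists of one \emph{critical} component, in which all chains are shocked, and $N$ \emph{decoys}, in each of which exactly one chain is shocked.
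\end{example}

The second network iterates the mechanism of the Symmetric Stars along a butterfly graph. Here, a well-placed rescue of very few banks spreads by a constant factor in every layer.

\begin{example}[Layered network]\label{ex:layers}
Let $1\leq m<M$ and $H\geq1$ be integers, and set $\theta:=m/M$. The banks are the pairs $(k,z)$ with layer $k\in\{0,\ldots,H\}$ and $z\in[M]^H$. For $k<H$, bank $(k,z)$ has total liabilities $(1-\beta\theta)/(1-\beta)$. They are divided equally among the $M$ banks $(k+1,z')$ with $z'_j=z_j$ for all $j\neq k+1$. Each bank in layer $H$ owes $c/(1-\beta)$ to the outside sector. The deficits are $\theta$ in layer $0$ and $\theta-1$ in all other layers.
\end{example}

In both examples, the resulting values $\xi_i$ are nonnegative. The constant $\e$ arises from optimizing over $\theta$. The effect is already present in small sparse networks. For $m=1$, $M=3$ and $H=\lfloor\log_3c\rfloor$, there are at most $c(1+\log_3c)$ banks, each with at most three debtors and three creditors. By \eqref{eq:ratio} below, the ratio is then at least $c/(3+3\log_3c)$.

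\subsection{Scope of the Results}

For the parameters $\kappa=4/3$ and $\beta=0.8$ of \cite{DGM} and a stress probability of $10^{-3}$, Theorem~\ref{theo:explicit} gives $\Gamma_2>111$ at the default depth and $\Gamma_K>19$ at every depth. These are worst-case values and do not contradict good performance on typical networks.

The lower bounds carry over to every class of control problems that contains our examples. The upper bounds do not cover fire sales, budget caps or repeated interventions. Their proofs convert a given allocation into a fair one, and they do not show that a good fair allocation can be learned efficiently. We also leave open the exact leading constant for fixed $K\geq1$, for $K$ proportional to $\ln c$, and for randomized policies.

\section{Appendix}

We first collect basic facts on clearing and measurability, and then prove the results in the order in which they were stated.

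\subsection{Preliminaries and representation}

\begin{lemma}[Comparison]\label{lem:comparison}
If $v\geq0$ and $g(d-I+Av)\leq v$, then $u(I)\leq v$. Moreover, $u(I)$ is nonincreasing in $I$, and $d-I+Au(I)\leq u(I)\leq\bar L$.
\end{lemma}

\begin{proof}
Each $g_i$ is nondecreasing, so the iterates of \eqref{eq:clearing} started at zero increase and stay below every such $v$. The vector $v=\bar L$ qualifies, since $d+A\bar L=\bar L-\xi\leq\bar L$ and $g(\bar L)=\bar L$. By left-continuity of $g_i$, the iterates converge to $u(I)$. They are nonincreasing in $I$. Finally, $g_i(x)\geq x$ for all $x\leq\bar L_i$.
\end{proof}

The vectors $\bar L$, $F$ and $d$ are $0$-measurable. If $v$ is $k$-measurable, then $Av$ is $(k+1)$-measurable, because
\[
(Av)_i=\sum_{C\in\mathcal P_k:\ \bar L_C>0}\frac{v_C}{\bar L_C}\sum_{j\in C}L_{ji}.
\]
Let $P_k$ be the operator that averages a vector over each class of $\mathcal P_k$. It preserves sums and satisfies $P_{k-1}P_k=P_{k-1}$, as well as $\langle v,P_kv'\rangle=\langle v,v'\rangle$ for $k$-measurable $v$.

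\begin{proof}[Proof of Proposition~\ref{prop:representation}]
Linear combinations of $\tanh$ units interpolate arbitrary values at finitely many distinct points \cite[Theorem~5.1]{Pinkus}. Hence, a sufficiently wide layer can map finitely many distinct inputs to linearly independent outputs. The first layer thus assigns linearly independent embeddings to the classes of $\mathcal P_0$. Given such embeddings $x_i$ for $\mathcal P_k$, the vectors $(x_i,\sum_jL_{ji}x_j)$ agree exactly within the classes of $\mathcal P_{k+1}$, so the next layer yields such embeddings for $\mathcal P_{k+1}$.

The affine local head can then produce arbitrary logits for each class of $\mathcal P_K$. Take $\{0,I_1,\ldots,I_n\}$ as allocation weights and $\{0,|I|\}$ as budgets. Let the local head favor $I_i$ at bank $i$, and let the bias of the global head favor $|I|$.
\end{proof}

\subsection{Proofs for Subsection~\ref{subsec:depth}}

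\subsubsection{Lower bounds}

\begin{proof}[Proof of the lower bound in Theorem~\ref{theo:explicit}]
\textbf{Decoy hubs}: Let $K$ be finite and consider Example~\ref{ex:hubs}. Inject one unit into the first bank of each chain of the critical component. This component then has no defaults. In each decoy, the banks of the shocked chain leave one unit unpaid each, and the hub remains solvent. Hence,
\begin{equation}\label{eq:opt-hubs}
\inf\ell\leq cm+N(K+1).
\end{equation}
The components differ only in the first banks of their chains, which have distance $K+1$ from the hub. A $K$-fair allocation therefore gives the same total $z$ to every shocked chain and the same amount $z'$ to every hub.

If $z+z'\geq1-1/m$, then $\ell\geq cN(1-1/m)$. Otherwise, by Lemma~\ref{lem:comparison}, the last bank of each shocked chain leaves at least $1-z$ unpaid. Since $-1-z'+m(1-z)>0$, the critical hub defaults and $\ell\geq cN$. Letting $N\to\infty$ and then $m\to\infty$ yields $\Gamma_K\geq c/(K+1)$.

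\medskip\noindent\textbf{Layered network}: Consider Example~\ref{ex:layers}, and let $N$ be the number of banks per layer. For banks outside layer $H$, set $r_i:=1-u_i$. Let $\bar r_i$ be the average of $r$ over the debtors of $i$, with $\bar r_i:=0$ in layer $0$. Then $(d-I+Au)_i=\theta-\bar r_i-I_i$. Thus, bank $i$ is solvent if and only if $\bar r_i+I_i\geq\theta$, and outside layer $H$,
\begin{equation}\label{eq:relief}
r_i=\begin{cases}1,&\text{if }\bar r_i+I_i\geq\theta,\\ \beta(\bar r_i+I_i),&\text{otherwise.}\end{cases}
\end{equation}
In particular, $r_i\in[0,1]$. Each default in layer $H$ costs at least $c$.

Inject $\theta$ into every bank $(0,z)$ with $z\in[m]^H$. We claim that $(k,z)$ is solvent whenever $z_j\leq m$ for all $j>k$. This holds for $k=0$. For $k\geq1$, the $m$ debtors $(k-1,z')$ with $z'_k\leq m$ are solvent by induction, so $\bar r\geq\theta$. Hence, all of layer $H$ is solvent and
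\begin{equation}\label{eq:opt-layers}
\inf\ell\leq N(c\theta^{H+1}+H).
\end{equation}

Cyclic shifts of the coordinate values are automorphisms that act transitively on each layer. For every $K$, a $K$-fair allocation therefore has a constant value $I^{(k)}$ on layer $k$. If $\sum_kI^{(k)}\geq\theta$, then $\ell\geq c\theta N$. Otherwise, induction in \eqref{eq:relief} gives $\bar r_i+I_i\leq\sum_{j\leq k}I^{(j)}<\theta$ in layer $k$. All banks then default and $\ell\geq cN$. Consequently,
\begin{equation}\label{eq:ratio}
\Gamma_K\geq\frac{c}{c\theta^H+H/\theta}.
\end{equation}
Take $H=\lfloor\ln c\rfloor$ and $y=\ln c-H\in[0,1)$, and let $\theta\to1/\e$. The denominator tends to $\e^y-\e y+\e\ln c$, which is at most $1+\e\ln c$.
\end{proof}

\subsubsection{Explicit upper bound}

Averaging over classes, as in \cite{GKMS}, fails because $g$ is not convex. We instead use a low quantile of the unpaid liabilities in each class. Its level is chosen at random, in the spirit of threshold rounding for cut problems \cite{WS}.

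\begin{proof}[Proof of the upper bound in Theorem~\ref{theo:explicit}]
As $\Gamma_K$ is nonincreasing in $K$, it suffices to consider $1\leq K<\infty$. Fix any allocation $I^*$ and write $u:=u(I^*)$. Let $\tau$ have density $1/(\tau\ln c)$ on $[1/(2c),1/2]$. For $x\geq0$ and $k\geq0$, define
\[
G_k(x):=P_k\1\{u\leq x\},\qquad Q_{k,i}:=\min\{x\geq0:G_{k,i}(x)\geq\tau\},\qquad R_k:=(Q_k-u)^+,
\]
and set $Q_{-1}:=R_{-1}:=0$. Then $Q_{k,i}>x$ if and only if $G_{k,i}(x)<\tau$. Since $\int_0^\infty\sum_i(1-G_{k,i}(x))\,dx=|u|$, we have
\begin{equation}\label{eq:half}
|Q_k|\leq\int_0^\infty\#\{i:G_{k,i}(x)<1/2\}\,dx\leq2|u|.
\end{equation}
For $0\leq k<K$, consider the $(k+1)$-measurable allocation
\[
I^k:=\tau^{-1}P_kI^*+J_k,\qquad J_k:=\tau^{-1}P_kAR_{k-1}+A(Q_k-Q_{k-1})^+.
\]

\noindent\textbf{Unpaid liabilities}: Let $y:=I^*+AR_{k-1}$ and fix a bank $i$. At least a fraction $\tau$ of the banks $j$ in its $\mathcal P_k$-class satisfy $u_j\leq Q_{k,i}$. As $y\geq0$, one of them also satisfies $y_j\leq\tau^{-1}(P_ky)_i$. Since $d+AQ_{k-1}$ is $k$-measurable,
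\[
(d-I^k+AQ_k)_i\leq(d+AQ_{k-1})_j-y_j\leq(d-I^*+Au)_j.
\]
Applying $g_i=g_j$ turns the right-hand side into $u_j\leq Q_{k,i}$. Lemma~\ref{lem:comparison} now yields $u(I^k)\leq Q_k$.

\medskip\noindent\textbf{Injected capital}: First, $\E[\tau^{-1}]\leq2c/\ln c$. Second,
\[
|R_k|=\int_0^\infty\sum_i\1\{u_i\leq x<Q_{k,i}\}\,dx=\int_0^\infty\sum_iG_{k,i}(x)\1\{G_{k,i}(x)<\tau\}\,dx.
\]
For every $G\in[0,1]$, we have $\E[\tau^{-1}G\1\{G<\tau\}]\leq(1-G)/\ln c$. Hence, $\E[\tau^{-1}|R_k|]\leq|u|/\ln c$.

Third, telescoping gives
\begin{equation}\label{eq:telescope}
\sum_{k=0}^{K-1}|(Q_k-Q_{k-1})^+|=|Q_{K-1}|+\sum_{k=1}^{K-1}|(Q_{k-1}-Q_k)^+|.
\end{equation}
Note that $G_{k-1,i}(x)=0$ implies $G_{k,i}(x)=0$, and that $\ln^+t\leq t/\e$. Suppressing the argument $x$, we obtain
\begin{align*}
\E|(Q_{k-1}-Q_k)^+|&=\int_0^\infty\sum_i\mathbb P(G_{k-1,i}<\tau\leq G_{k,i})\,dx\\
&\leq\frac1{\e\ln c}\int_0^\infty\sum_i\1\{0<G_{k-1,i}<1/2\}\frac{G_{k,i}}{G_{k-1,i}}\,dx\leq\frac{2|u|}{\e\ln c},
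\end{align*}
where the last step uses $P_{k-1}G_k=G_{k-1}$ and \eqref{eq:half}.

Now let $k$ be uniform on $\{0,\ldots,K-1\}$ and independent of $\tau$. Since $1+2/\e<2$, the above estimates give
\begin{equation}\label{eq:J}
\E|J_k|\leq\left(\frac2K+\frac2{\ln c}\right)|u|.
\end{equation}
Therefore,
\[
\E[\ell(I^k)]\leq\frac{2c}{\ln c}\,c|I^*|+\left(2+\frac{2c}K+\frac{2c}{\ln c}\right)|u|\leq\left(2+\frac{2c}K+\frac{2c}{\ln c}\right)\ell(I^*).
\]
Some realization of $(k,\tau)$ does at least as well as the expectation.
\end{proof}

\subsubsection{Sharp constants}

We need two auxiliary estimates. The first is the source of the constant $\e$.

\begin{lemma}\label{lem:e}
Let $0<\eta<1$, $0<\tau_0<\eta^2$ and $s\geq0$, and let $f\geq0$ be nondecreasing on $[\tau_0,\eta]$. Then
\[
\int_{\tau_0}^{\eta^2}\1\{\tau\leq s\}f(\tau)\frac{d\tau}\tau\leq\frac1{\e(1-\eta)}\int_{\tau_0}^{\eta}sf(\tau)\frac{d\tau}{\tau^2}.
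\]
\end{lemma}

\begin{proof}
Decomposing $f$ into its level sets, we may assume $f=\1_{[t,\eta]}$ with $t\geq\tau_0$. For $t\geq\eta^2$, the left-hand side vanishes. Otherwise, it is at most $\ln^+(s/t)\leq s/(\e t)$, while the integral on the right equals $s(1/t-1/\eta)\geq(1-\eta)s/t$.
\end{proof}

The second is an upcrossing inequality for the martingale of class averages.

\begin{lemma}\label{lem:crossing}
Let $\sigma\in\{0,1\}^n$ satisfy $\langle F,1-\sigma\rangle\leq1$, and set $s_k:=P_k\sigma$. Then
\[
\sum_{k=1}^{K-1}\int_{1/c}^{1/2}\bigl\langle F,\1\{s_{k-1}<\tau\leq s_k\}\bigr\rangle\frac{d\tau}\tau\leq4\sqrt{K\ln(1+c)}.
\]
\end{lemma}

\begin{proof}
Set $z_k:=s_k+1/c$ and $\rho_k:=z_k/z_{k-1}$. Since $1/\tau\leq2/(\tau+1/c)$ for $\tau\geq1/c$, the left-hand side is at most
\begin{equation}\label{eq:cs}
2\sum_{k=1}^{K-1}\bigl\langle F,\1\{s_{k-1}<1/2\}\ln^+\rho_k\bigr\rangle.
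\end{equation}
We have $\langle F,1-s_k\rangle\leq1$ for all $k$, and hence $\sum_{k=1}^{K-1}\langle F,\1\{s_{k-1}<1/2\}\rangle\leq2K$. Further, $\frac12(\ln^+\rho)^2\leq\rho-1-\ln\rho$ for $\rho>0$, and $\langle F,\rho_k-1\rangle=0$ because $P_{k-1}z_k=z_{k-1}$. Thus,
\[
\frac12\sum_{k=1}^{K-1}\bigl\langle F,(\ln^+\rho_k)^2\bigr\rangle\leq\langle F,\ln z_0-\ln z_{K-1}\rangle\leq\ln(1+c).
\]
The last step uses $\ln z_0\leq\ln(1+1/c)$ and, by concavity,
\[
\ln z_{K-1}\geq\ln(1+1/c)-(1-s_{K-1})\ln(1+c).
\]
The claim follows by applying the Cauchy--Schwarz inequality to \eqref{eq:cs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
It again suffices to consider finite $K$. Fix an allocation $I^*$, write $u:=u(I^*)$, and rescale all monetary amounts so that $c|I^*|+|u|=1$. Set
\[
\eta:=\frac1{\ln c},\qquad\Lambda:=\ln(c\eta^2),\qquad\delta:=\frac{\eta+1/c}{1-\beta-\eta}.
\]
We take $c$ so large that $\eta<\min\{1/2,1-\beta\}$ and $\Lambda>0$. Note that $\Lambda\sim\ln c$ and $\delta\to0$.

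Let $\sigma$ be the indicator of the banks that are solvent under $I^*$, and set $s_k:=P_k\sigma$. We rescue the classes whose solvent fraction is at least $\tau\in[1/c,\eta]$. More precisely, let $U_{-1}:=0$ and, for $0\leq k<K$,
\begin{gather*}
x_k:=(d+AU_{k-1})^+,\qquad U_k:=\1\{s_k<\tau\}(F+\beta x_k),\\
I^k:=\1\{s_k\geq\tau\}x_k+A(U_k-U_{k-1})^+.
\end{gather*}
By induction, $x_k$ and $U_k$ are $k$-measurable, nondecreasing in $\tau$ and bounded by $\bar L$. The allocation $I^k$ is $(k+1)$-measurable. It satisfies $d-I^k+AU_k\leq\1\{s_k<\tau\}x_k$, so Lemma~\ref{lem:comparison} gives $u(I^k)\leq U_k$.

\medskip\noindent\textbf{Comparison with $I^*$}: Let $R_k:=(U_k-u)^+$ and $y_k:=I^*+AR_{k-1}$, so that
\[
d+AU_{k-1}\leq(d-I^*+Au)+y_k.
\]
Where $\sigma=1$, this gives $x_k\leq y_k$, and we have $R_k=U_k$. Where $\sigma=0$, equation \eqref{eq:clearing} gives $R_k\leq\beta y_k$. Write
\[
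a_k:=\langle\sigma,x_k\rangle=\langle s_k,x_k\rangle,\qquad b_k:=\langle\sigma,U_k\rangle=\langle s_k,U_k\rangle.
\]
Summing over the banks yields
\begin{equation}\label{eq:balance}
|R_k|-b_k\leq\beta(|I^*|+|R_{k-1}|),\qquad a_k+|R_k|-b_k\leq|I^*|+|R_{k-1}|.
\end{equation}
We have $b_k\leq\eta|U_k|\leq\eta(1+|R_k|)$ and $|I^*|\leq1/c$. Hence, the first inequality implies $\max_k|R_k|\leq\delta$, and therefore
\begin{equation}\label{eq:U}
|U_k|\leq|u|+\delta.
\end{equation}
The second inequality in \eqref{eq:balance} telescopes to $\sum_{k=0}^{K-1}a_k\leq K|I^*|+\sum_{k=0}^{K-1}b_k$.

\medskip\noindent\textbf{Cost of the rescued classes}: The entry $U_{k,i}(\tau)$ vanishes for $\tau\leq s_{k,i}$ and is at most $U_{k,i}(\eta)$. Hence, $\int_{1/c}^\eta b_k\tau^{-2}\,d\tau\leq|U_k(\eta)|$, and \eqref{eq:U} gives
\[
\frac1K\sum_{k=0}^{K-1}\int_{1/c}^\eta a_k\frac{d\tau}{\tau^2}\leq c|I^*|+|u|+\delta=1+\delta.
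\]
Now let $\tau$ have density $1/(\tau\Lambda)$ on $[1/c,\eta^2]$, and let $k$ be independent and uniform on $\{0,\ldots,K-1\}$. Applying Lemma~\ref{lem:e} with $s=s_{k,i}$ and $f=x_{k,i}$, we obtain
\begin{equation}\label{eq:part1}
\E\bigl|\1\{s_k\geq\tau\}x_k\bigr|\leq\frac{1+\delta}{\e(1-\eta)\Lambda}.
\end{equation}

\noindent\textbf{Cost of finite depth}: Let $D_k:=(U_{k-1}-U_k)^+$, so that $D_0=0$. For $k\geq1$, the entry $D_{k,i}$ can be positive only if $s_{k-1,i}<\tau$. It is then at most $\bar L_i$ if $s_{k,i}\geq\tau$, and at most $\beta(AD_{k-1})_i$ otherwise. As $\bar L=F/(1-\beta)$, summation gives
\[
\sum_{k=1}^{K-1}|D_k|\leq\frac1{(1-\beta)^2}\sum_{k=1}^{K-1}\bigl\langle F,\1\{s_{k-1}<\tau\leq s_k\}\bigr\rangle.
\]
Lemma~\ref{lem:crossing} applies, since $\langle F,1-\sigma\rangle\leq|u|\leq1$. Telescoping as in \eqref{eq:telescope} and using \eqref{eq:U}, we find
\begin{equation}\label{eq:part2}
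\E|(U_k-U_{k-1})^+|\leq\frac{1+\delta}K+\frac{4\sqrt{\ln(1+c)}}{(1-\beta)^2\Lambda\sqrt K}.
\end{equation}

Finally, $\ell(I^k)\leq c|I^k|+1+\delta$, and $\E|I^k|$ is at most the sum of the right-hand sides of \eqref{eq:part1} and \eqref{eq:part2}. Since $1+\delta=o(c/\ln c)$, the upper bound follows. Combining it with Theorem~\ref{theo:explicit} gives the two asymptotic statements.
\end{proof}

\subsubsection{Several stress scenarios}

\begin{proof}[Proof of Proposition~\ref{prop:scenarios}]
The deficits are $0$-measurable in every scenario. Construct $J_k^\omega$ from $u^\omega(I^*)$ as in the proof of Theorem~\ref{theo:explicit}, with the same $(k,\tau)$ for all $\omega$. Inject $\tau^{-1}P_kI^*+\sum_\omega J_k^\omega$. By monotonicity, the unpaid liabilities in scenario $\omega$ sum to at most $2|u^\omega(I^*)|$. The claim follows from $\E[\tau^{-1}]\leq2c/\ln c$, from \eqref{eq:J}, and from $\kappa-1\leq cp_\omega$.
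\end{proof}

\subsection{Proofs for Subsection~\ref{subsec:random}}

We replace the network of Example~\ref{ex:layers} by a finite covering graph of girth greater than $2(K+H)+4$. Such covers exist because the fundamental group of a finite graph is free and hence residually finite. Balance sheets and liabilities are inherited from the original network. Writing $N$ for the new layer size, \eqref{eq:relief} and \eqref{eq:opt-layers} remain valid. All $(K+H+1)$-hop neighborhoods are now trees, whose isomorphism type depends only on the layer of the root.

The next lemma is a finite version of the correlation decay for local algorithms on trees \cite{BSV}.

\begin{lemma}\label{lem:variance}
Let $V$ and $V'$ be adjacent layers. For $j\in V$, let $Y_j\in[0,1]$ depend only on the labels within distance $K+H$ of $j$. For $i\in V'$, let $\bar Y_i$ be the average of $Y$ over the $M$ neighbors of $i$ in $V$. Then
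\[
\Var\Bigl(\frac1N\sum_{j\in V}Y_j\Bigr)\leq\frac1N\sum_{i\in V'}\Var(\bar Y_i)\leq\frac1M.
\]
\end{lemma}

\begin{proof}
The first inequality follows from $\sum_jY_j=\sum_i\bar Y_i$ and convexity. For the second, we use the Hoeffding decomposition $Y_j-\E Y_j=\sum_SY_{j,S}$ over nonempty sets $S$ of banks, see \cite[Section~8.3]{OD}. Components with different sets $S$ are orthogonal, and $Y_{j,S}=0$ unless all of $S$ lies within distance $K+H$ of $j$.

For fixed $S$, the edges between $V'$ and the banks $j$ with $Y_{j,S}\neq0$ lie in a ball of radius $K+H+1$. They therefore form a forest of maximum degree at most $M$, whose adjacency matrix has norm at most $2\sqrt M$. Hence,
\[
\sum_{i\in V'}\E\Bigl[\Bigl(\frac1M\sum_{j\in V:\,j\sim i}Y_{j,S}\Bigr)^2\Bigr]\leq\frac4M\sum_{j\in V}\E[Y_{j,S}^2].
\]
Summing over $S$ and using $\Var(Y_j)\leq1/4$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:random}]
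In both networks, we compare $T$ with a deterministic scale $t_0\in[0,\infty]$. We use $\infty\cdot0=0$, and an infinite injection simply makes a bank solvent. All error terms below are uniform over the policies.

\medskip\noindent\textbf{Decoy hubs}: Take $m=2$ in Example~\ref{ex:hubs} and let $N\to\infty$. Set $Y_i(t):=\min\{1,tw_i\}$, and let $y(t)$ be the expected sum of $Y_i(t)$ over the shocked chain and the hub of a decoy. The function $y$ is continuous and nondecreasing on $[0,\infty]$, with $y(0)=0$. Let $t_0:=\sup\{t:y(t)\leq1/4\}$.

The expected sum of $Y_i(t_0)$ over the critical component is at most $2y(t_0)\leq1/2$. By Markov's inequality, with probability at least $1/2$, the allocation $t_0w$ gives this component less than one unit in total, so its hub defaults. If $t_0<\infty$, then $y(t_0)=1/4$. As the decoys are independent, Chebyshev's inequality then gives $|t_0w|\geq N/5$ with probability $1-o(1)$.

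On the intersection of these events, $\ell(Tw)\geq cN$ if $T\leq t_0$, by monotonicity, and $\ell(Tw)\geq cN/5$ if $T>t_0$. Thus, $\E[\ell(Tw)]\geq(1/10-o(1))cN$. By \eqref{eq:opt-hubs}, the ratio exceeds $c/(14(K+1))$ for large $N$.

\medskip\noindent\textbf{Layered network}: Fix $H=\lfloor\ln c\rfloor$, let $M\to\infty$ with $\theta\to1/\e$, and use the covers described above. Set
\[
Y_i(t):=\min\{1,2tw_i/\theta\},\qquad y(t):=\frac1N\sum_i\E[Y_i(t)],\qquad t_0:=\sup\{t:y(t)\leq2\theta/5\},
\]
where the sum runs over all layers. Consider the allocation $t_0w$ and write $Y_i:=Y_i(t_0)$. A bank with $\bar r_i\leq\theta/2$ and $Y_i<1$ is insolvent. Hence, \eqref{eq:relief} gives
\[
r_i\leq\bar r_i+Y_i+\1\{\bar r_i>\theta/2\}.
\]
The variable $r_i$ depends only on the labels within distance $K+H$, and its mean $\mu_k$ depends only on the layer $k$. If $\mu_{k-1}\leq9\theta/20$, then Lemma~\ref{lem:variance} and Chebyshev's inequality bound the average of $\mathbb P(\bar r_i>\theta/2)$ over layer $k$ by $400/(\theta^2M)$. The layer means of $Y$ sum to at most $2\theta/5$. By induction, for large $M$,
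\[
\mu_k\leq\frac{2\theta}5+\frac{400H}{\theta^2M}\leq\frac{9\theta}{20}\qquad\text{for all }k<H.
\]

The expected fraction of solvent banks in layer $H$ is therefore at most $2\theta/5+400/(\theta^2M)<1/4$. By Lemma~\ref{lem:variance}, at least half of this layer defaults with probability $1-o(1)$. If $t_0<\infty$, then $y(t_0)=2\theta/5$, and the same lemma gives
\[
|t_0w|\geq\frac\theta2\sum_iY_i\geq\Bigl(\frac{\theta^2}5-o(1)\Bigr)N
\]
with probability $1-o(1)$. Distinguishing $T\leq t_0$ from $T>t_0$ as before, we obtain $\E[\ell(Tw)]\geq(\theta^2/5-o(1))cN$. By \eqref{eq:opt-layers} and the computation following \eqref{eq:ratio}, the ratio is at least
\[
\frac{1-o(1)}{5\e}\cdot\frac{c}{1+\e\ln c}.
\]
Since $5\e<14$, one of the two networks proves the theorem.
\end{proof}

\end{document}
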